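\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Ebf}{\mathbf{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\mom}{\widehat\theta^{\mathrm{mom}}}
\newcommand{\ml}{\widehat\theta^{\mathrm{ml}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Empirical Bayes recovery of the environment for RWRE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a random environment on $\mathbb Z$ from one trajectory of the walk, stopped at site $n$, when the law of the environment is unknown. The regret of an estimator is its squared risk, summed over the $n$ sites, minus that of the Bayes estimator which knows this law. We determine the order of the local minimax regret at every law under which the walk is recurrent or transient to the right. It is bounded in $n$ if a site has positive probability of drifting to the left, and it is of order $\log n$ otherwise. No density, moment or ellipticity condition is needed. Bounded regret is attained by an explicit ratio of estimated beta-moments, and a single estimator is optimal in both cases.
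\end{abstract}
\maketitle

\section{Introduction}

A random walk in random environment (RWRE) on $\mathbb Z$ is built in two stages. The probabilities $\omega_x$ of jumping to the right are drawn independently from a law $\nu$, and a particle then moves according to them. In applications such as DNA unzipping, the $\omega_x$ encode the object under study and the trajectory is the measurement. This paper determines how much is lost by not knowing $\nu$ when one recovers $\omega_0,\dots,\omega_{n-1}$ from a trajectory stopped at site $n$.

Most statistical work on RWRE concerns $\nu$. Adelman and Enriquez \cite{AE} studied its identification from one trajectory, and parametric maximum likelihood was analysed in \cite{CFLLM,FLM}. Diel and Lerasle \cite{DL} estimated its beta-moments and its distribution function. Havet, Lerasle and Moulines \cite{HLM} estimated its density, at polynomial rates that depend on the smoothness and deteriorate as the walk gets faster. They point out that the target in applications is usually the environment, and that an estimator of $\nu$ is a first step towards an empirical Bayes procedure. The environment itself has been reconstructed with a known prior or from repeated trajectories \cite{BCMM,CM,AD}, and near the favourite sites of Sinai's walk \cite{And}. We know of no regret bound for the empirical Bayes problem raised in \cite{HLM}.

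Empirical Bayes estimation goes back to Robbins \cite{Rob}. One tries to match an oracle who knows the prior, and the \emph{regret} is the excess squared risk summed over the $n$ parameters. For i.i.d.\ observations from an exponential family, Singh \cite{Singh} conjectured that the regret cannot stay bounded, even for compactly supported priors. Polyanskiy and Wu \cite{PW} proved this for Poisson and normal means. In both models the minimax regret over priors on a bounded interval is of order $(\log n/\log\log n)^2$ \cite{PW,CW}; see also \cite{JZ,JPW}, and \cite{AGT} for adaptive experiments. In a RWRE, the number of observations at a site is generated by the walk. These numbers are dependent, and in the recurrent regime they have no stationary law.

We obtain three results. First, if $\nu((0,1/2))>0$, then bounded regret is possible. This condition holds in all the regimes considered in \cite{DL,HLM}. The oracle is thus approached at the parametric rate $1/n$ per site, over a fully non-parametric class, however irregular $\nu$ is and however fast the walk escapes. The estimator is a regularized ratio of beta-moment estimators of the type introduced in \cite{DL}. Sites with a drift to the left create traps, and the frequently visited sites in these traps serve to learn the Bayes rule for the other sites.

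Second, for every $\nu$, a multiscale version of the non-parametric maximum likelihood estimator \cite{KW} has regret $O(\log n)$. The usual route to such a bound compares regret and Hellinger distance by analytic means \cite{JZ,CW}. We use the walk instead. The Hellinger distance accumulates the errors made in predicting the next step at \emph{every} visit to a site, while the regret counts only the error after the \emph{last} visit. We show that the number of visits is too spread out for the last one to carry much of the total. To avoid an additional logarithm we use a volume argument for convex Hellinger balls. Such an argument bounds local entropies in \cite{CLMQZ}, and volume estimates are used for Gaussian mixtures in \cite{WL}.

Third, both orders are optimal. In particular, regret of order $\log n$ is unavoidable in every neighbourhood of a law with $\nu((0,1/2))=0$, even for infinitely smooth densities. This gives the order of the local minimax regret at every law.

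Section~\ref{sec:setting} describes the model and the oracle, and Section~\ref{sec:est} defines the estimators. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.

\section{Random walks in random environment (RWRE)}\label{sec:setting}

Let $(\omega_x)_{x\in\mathbb Z}$ be i.i.d.\ with law $\nu$ on $(0,1)$, and let $\rho_x=(1-\omega_x)/\omega_x$. Given $\omega$, the walk $(X_t)$ starts at $0$ and jumps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. We write $\Pbf^\nu$, or $\Pbf$, for the joint law of $(\omega,X)$. We observe $X_0,\dots,X_{T_n}$, where $T_n$ is the hitting time of $n\ge2$.

Let $\cM$ be the set of laws for which the $T_n$ are almost surely finite. By the classical criterion for birth and death chains,
\begin{equation}\label{eq:M}
\nu\in\cM\iff \sum_{k\ge1}(\rho_1\cdots\rho_k)^{-1}=\infty\quad\text{a.s.}
\end{equation}
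When $\log\rho_0$ is integrable, this means $\Ebf\log\rho_0\le0$ \cite{Sol}. We call $\nu\in\cM$ \emph{nestling} if $\nu((0,1/2))>0$. The laws of \cite{DL,HLM} are nestling: they are non-degenerate and satisfy either $\Ebf\log\rho_0=0$ or $\Ebf\rho_0^\kappa=1$ for some $\kappa>0$.

Given a law $\mu$ on $[0,1]$, a \emph{$\mu$-sequence} is obtained by drawing $a$ from $\mu$, and then independent letters equal to $+$ with probability $a$ and to $-$ otherwise. The walk can be constructed by attaching independent $\nu$-sequences to the sites and reading one new letter at each visit.

For $1\le k\le n$, let $W_k$ be the word read at site $n-k$ before $T_n$. Let $R_k$ and $L_k$ be its numbers of $+$ and $-$, and let $S_k=R_k+L_k$. As in \cite{KKS}, counting edge crossings gives
\begin{equation}\label{eq:rec}
R_1=1,\qquad R_{k+1}=L_k+1,
\end{equation}
and $W_k$ is the sequence at site $n-k$ stopped at its $R_k$-th $+$. We use this rule to define $W_k,R_k,L_k$ for all $k\ge1$, and set $\cF_k=\sigma(W_1,\dots,W_k)$.

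For a measure $\mu$ on $[0,1]$, define
\begin{gather*}
m_\mu^{r,j}=\int a^r(1-a)^j\mu(da),\qquad \theta_\mu(r,j)=\frac{m_\mu^{r+1,j}}{m_\mu^{r,j}},\\
P_\mu(r,j)=\binom{r+j}{j}m_\mu^{r,j},\qquad K_\mu(r,j)=\frac r{r+j}P_\mu(r,j)\quad(r\ge1).
\end{gather*}
Given $\cF_{k-1}$, the variable $L_k$ has law $K_\nu(R_k,\cdot)$. Hence $(R_k)$ is an irreducible Markov chain on $\{1,2,\dots\}$. We put
\[
N_r=\#\{k\le n:R_k=r\},\quad N_{\ge y}=\sum_{r\ge y}N_r,\quad \ell=\lceil\log n\rceil,\quad \eps_\nu=m_\nu^{1,1}>0 .
\]

The likelihood of the environment factorizes over sites. The conditional mean of $\omega_{n-k}$ given the whole observation is therefore
\[
\theta_k^\star=\theta_\nu(R_k,L_k).
\]
This is the oracle. With $\|\cdot\|$ the Euclidean norm, the regret of an estimator $\widehat\theta\in\mathbb R^n$ is
\begin{align*}
\Reg_n(\widehat\theta,\nu)&=\Ebf^\nu\sum_{k=1}^n(\widehat\theta_k-\omega_{n-k})^2-\Ebf^\nu\sum_{k=1}^n(\theta^\star_k-\omega_{n-k})^2\\
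&=\Ebf^\nu\|\widehat\theta-\theta^\star\|^2 .
\end{align*}
If $\Ebf\log\rho_0<0$, a positive proportion of the sites is visited only once. The empirical frequencies $R_k/S_k$ then have regret of order $n$.

\section{Estimator construction}\label{sec:est}

Both estimators below are projected, coordinate by coordinate, on
\[
I_k=\big\{a\in[0,1]:|a-R_k/S_k|\le\sqrt{3\ell/S_k}\big\}.
\]

The first one is based on the functions of \cite{DL},
\[
\phi^{r,j}(i,y)=\binom{i+y-r-j}{i-r}\Big/\binom{i+y}{i}\quad\text{if }i\ge r,\ y\ge j,
\]
and $\phi^{r,j}(i,y)=0$ otherwise. Let $M\in\{1,2,4,\dots\}$ and $N=N_{\ge4M}$. In each word $W_k$, $k\le n$, with $R_k\ge4M$, count the letters $-$ that precede the $4M$-th $+$. Call these counts $Y_1,\dots,Y_N$. With $\mathrm B$ the beta function, set
\begin{equation}\label{eq:mom}
\widehat m_M^{r,j}=\sum_{i=1}^N\phi^{r,j}(4M-1,Y_i)+\sqrt M\,\mathrm B(r,j+\tfrac12),\qquad
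\widehat\theta_M(r,j)=\frac{\widehat m_M^{r+1,j}}{\widehat m_M^{r,j}} .
\end{equation}
The regularizing term is $\sqrt M m_\lambda^{r,j}$, where $\lambda(da)=a^{-1}(1-a)^{-1/2}da$ is Jeffreys' prior for negative binomial sampling. We define $\mom_k$ as the projection of $\widehat\theta_M(R_k,L_k)$ on $I_k$, for the $M$ such that $M\le R_k<2M$.

The second estimator uses the scales $M\in\{\ell,2\ell,4\ell,\dots\}$. Let $R_k^M$ and $L_k^M$ be the numbers of $+$ and $-$ among the first $S_k\wedge(M+1)$ letters of $W_k$. Let $\widehat\nu_M$ be a measurable maximizer of
\[
\mu\longmapsto\prod_{k=1}^n m_\mu^{R_k^M,L_k^M}
\]
over all laws on $[0,1]$. After taking logarithms, this is a concave maximization. Partition the pairs $(r,j)$ with $r\ge1$, $j\ge0$ into
\[
\cC_\ell=\{r+j\le\ell\},\qquad \cC_M=\{M/2<r+j\le M\}\quad(M\ge2\ell).
\]
We define $\ml_k$ as the projection of $\theta_{\widehat\nu_M}(R_k,L_k)$ on $I_k$, for the $M$ such that $(R_k,L_k)\in\cC_M$.

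\section{Main results}\label{sec:main}

We begin with nestling laws.

\begin{theorem}\label{thm:bounded}
For every $\delta\in(0,1/2)$ there is a constant $C_\delta$ such that, for all $n\ge2$ and all $\nu\in\cM$ with $\nu((0,\frac12-\delta))>\delta$,
\[
\Reg_n(\mom,\nu)\le C_\delta .
\]
\end{theorem}

The next bound applies to every law.

\begin{theorem}\label{thm:log}
There is an absolute constant $C_0$ such that, for all $n\ge2$ and $\nu\in\cM$,
\[
\Pbf^\nu\big(\|\ml-\theta^\star\|^2>C_0\,\ell/\eps_\nu\big)\le C_0n^{-2}.
\]
In particular, $\Reg_n(\ml,\nu)\le2C_0\ell/\eps_\nu$.
\end{theorem}

For a set $\cU$ of laws on $(0,1)$, define the minimax regret
\[
\mathcal R_n(\cU)=\inf_{\widehat\theta}\sup_{\nu\in\cU\cap\cM}\Reg_n(\widehat\theta,\nu),
\]
where $\widehat\theta$ ranges over all functions of $X_0,\dots,X_{T_n}$. Neighbourhoods refer to the weak topology.

\begin{theorem}\label{thm:lower}
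Let $\cU$ be a neighbourhood of $\nu_0\in\cM$.
\begin{enumerate}[(i)]
\item We have $\liminf_n\mathcal R_n(\cU)>0$.
\item If $\nu_0$ is not nestling, then $\liminf_n\mathcal R_n(\cU)/\log n>0$.
\end{enumerate}
Both statements remain true if $\cU$ is restricted to laws with a $C^\infty$ density compactly supported in $(0,1)$.
\end{theorem}

The two estimators can be combined without knowing whether $\nu$ is nestling. Let $\widehat\eps$ be the proportion of the words $W_1,\dots,W_n$ that begin with $-+$. Let $\widetilde\theta$ be the Euclidean projection of $\mom$ on the ball with centre $\ml$ and squared radius $2C_0\ell/\widehat\eps\in(0,\infty]$.

\begin{theorem}\label{thm:main}
Let $\nu_0\in\cM$. For every sufficiently small neighbourhood $\cU$ of $\nu_0$, as $n\to\infty$,
\[
\mathcal R_n(\cU)\asymp\sup_{\nu\in\cU\cap\cM}\Reg_n(\widetilde\theta,\nu)\asymp
\begin{cases}1&\text{if }\nu_0((0,1/2))>0,\\ \log n&\text{if }\nu_0((0,1/2))=0.\end{cases}
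\]
\end{theorem}

\begin{proof}
The variable $n\widehat\eps$ is binomial with parameters $(n,\eps_\nu)$. Outside an event of probability at most $C_0n^{-2}+2e^{-n\eps_\nu/8}$, the ball contains $\theta^\star$ and has squared radius at most $4C_0\ell/\eps_\nu$. Projecting on it then does not increase the distance to $\theta^\star$. The loss never exceeds $n$, so for an absolute constant $C$,
\[
\Reg_n(\widetilde\theta,\nu)\le\min\big\{\Reg_n(\mom,\nu),\,16C_0\ell/\eps_\nu\big\}+C/\eps_\nu .
\]
The conditions $\eps_\nu>\delta$ and $\nu((0,\frac12-\delta))>\delta$ define open sets. Theorems~\ref{thm:bounded} and~\ref{thm:lower} now give the result.
\end{proof}

The order of the regret thus ignores the transitions between the recurrent, sub-ballistic and ballistic nestling regimes, which govern the bounds of \cite{DL,HLM}. These regimes only affect the constants, which we have not tried to optimize. The estimators $\mom$ and $\ml$ are fully specified, whereas $\widetilde\theta$ involves the constant $C_0$.

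\section{Proof}\label{sec:proof}

The positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise. If $\Sigma$ is a finite sum of adapted variables with values in $[0,1]$, and $\widetilde\Sigma$ is the sum of their conditional means (its compensator), then
\begin{equation}\label{eq:mart}
\Ebf e^{\Sigma-2\widetilde\Sigma}\le1,\qquad \Ebf e^{\widetilde\Sigma/2-\Sigma}\le1 .
\end{equation}
This follows from $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:clip}
With probability at least $1-3n^{-2}$, $\theta_k^\star\in I_k$ for all $k\le n$.
\end{lemma}

\begin{proof}
Given $R_k=r$ and $\omega_{n-k}=a$, the variable $L_k$ is negative binomial. Its Cram\'er transform at $j$ is $r+j$ times the Kullback divergence between the Bernoulli laws with parameters $r/(r+j)$ and $a$. By the inequalities of Chernoff and Pinsker, $U=S_k(R_k/S_k-\omega_{n-k})^2$ satisfies $\Pbf(U\ge z)\le2e^{-2z}$. Hence $\Ebf e^U\le3$. By Jensen's inequality given the observation, this bound persists when $\omega_{n-k}$ is replaced by $\theta_k^\star$. Apply Markov's inequality and a union bound.
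\end{proof}

On this event, projecting on $I_k$ can only reduce the error, and the squared error after projection is at most $12\ell/S_k$.

\begin{lemma}\label{lem:pi}
For $\nu\in\cM$, the chain $(R_k)$ is recurrent. Its invariant measure $\pi$, normalized by $\pi(1)=1$, is non-increasing and log-convex, and $\pi(r+1)\ge\eps_\nu\pi(r)$. If $\rho_0\le\bar\rho<1$ a.s., then $\pi(r+1)\le\bar\rho\,\pi(r)$.
\end{lemma}

\begin{proof}
By induction with generating functions, $R_k$ is geometric given $\omega$:
\[
\Pbf(R_k=r\mid\omega)=s_k(1-s_k)^{r-1},\qquad s_1=1,\quad 1/s_{k+1}=1+\rho_{n-k}/s_k .
\]
Thus $s_k=b_k/(b_1+\dots+b_k)$ with $b_k=(\rho_{n-1}\cdots\rho_{n-k+1})^{-1}$. By \eqref{eq:M} and the Abel--Dini theorem, $\sum s_k=\infty$ a.s., which proves recurrence. By Doeblin's ratio limit theorem,
\[
\pi(r)=\lim_{t\to\infty}\frac{\sum_{k\le t}\Ebf[s_k(1-s_k)^{r-1}]}{\sum_{k\le t}\Ebf s_k}.
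\]
Mixtures of the sequences $(1-s)^{r-1}$ are non-increasing and log-convex, and so are their limits. Therefore $\pi(r+1)/\pi(r)\ge\pi(2)\ge K_\nu(1,1)=\eps_\nu$. If $\rho_0\le\bar\rho$, then $1-s_k\le\bar\rho$, which gives the last claim.
\end{proof}

The next lemma transfers the regularity of $\pi$ to the observed counts. It needs no mixing assumption.

\begin{lemma}\label{lem:counts}
Let $\nu\in\cM$, $\eta\in(0,1]$, $r'\ge r/2$ and $\pi(r')\ge\eta\pi(r)$. Set $g=1+|r-r'|/\sqrt r$. With probability at least $1-n^{-7}$,
\[
N_r\le C\eta^{-1}(N_{r'}+g\ell).
\]
\end{lemma}

\begin{proof}
Assume $r'\ne r$. For $y\ne y'$, let $\alpha(y,y')$ be the probability that an excursion from $y$ visits $y'$. The mean number of such visits is $\alpha(y,y')/\alpha(y',y)=\pi(y')/\pi(y)$. Hence
\[
\mathsf d(y,y')=\frac1{\pi(y)\alpha(y,y')}
\]
is symmetric. The mean occupation measure of a round trip $y\to y'\to y$ is invariant and gives mass $1/\alpha(y,y')$ to $y$. So $\mathsf d(y,y')$ is the mean number of visits to $1$ during this round trip. The tour $y\to y'\to y''\to y'\to y$ contains a round trip $y\to y''\to y$, and therefore $\mathsf d$ satisfies the triangle inequality.

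Suppose that $y<y'\le y+\sqrt y$. Since $(\log\Gamma)''\le2/y$ on $[y,\infty)$, the Gamma laws of shapes $y$ and $y'$ have Hellinger affinity
\[
\Gamma\big(\tfrac{y+y'}2\big)\big/\sqrt{\Gamma(y)\Gamma(y')}\ge e^{-1/4}.
\]
Their total variation distance is thus at most $2/3$. Now $K_\nu(y,\cdot)$ is the law of a Poisson variable whose mean is $\rho_0$ times an independent Gamma variable of shape $y$. So the same bound holds for $K_\nu(y,\cdot)$ and $K_\nu(y',\cdot)$. Apply it to the probability of hitting $y'$ before $y$ after one step. This gives $1-\alpha(y',y)-\alpha(y,y')\le2/3$, whence
\[
\mathsf d(y,y')=\frac{1/\pi(y)+1/\pi(y')}{\alpha(y,y')+\alpha(y',y)}\le\frac6{\pi(y')} .
\]

We can join $r$ and $r'$ by at most $Cg$ such steps, and $\pi\ge\eta\pi(r)$ between them. Hence $\alpha:=\alpha(r,r')\ge c\eta/g$. Also $\alpha':=\alpha(r',r)\le\alpha/\eta$.

Let $\xi_1,\xi_2,\dots$ be the numbers of visits to $r'$ in the successive excursions from $r$. They are i.i.d., zero with probability $1-\alpha$, and otherwise geometric with parameter $\alpha'$. Thus
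\[
1-\Ebf e^{-\xi_1/g}=\frac{\alpha(e^{1/g}-1)}{e^{1/g}-1+\alpha'}\ge\frac{\alpha}{1+g\alpha'}\ge\frac{c\eta}g .
\]
By the maximal inequality for positive supermartingales, with probability at least $1-e^{-7\ell}$ we have $c\eta t\le\xi_1+\dots+\xi_t+7g\ell$ for all $t\ge0$. Take $t=(N_r-1)_+$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

We first study \eqref{eq:mom} for an i.i.d.\ sample. Let $Y_1,Y_2,\dots$ have law $K_\nu(4M,\cdot)$. Let $\Delta_N(r,j)$ be the error $\widehat\theta_M(r,j)-\theta_\nu(r,j)$ when $Y_1,\dots,Y_N$ are used.

\begin{lemma}\label{lem:ratio}
For every law $\nu$ on $(0,1)$ and all $M,N'\in\{1,2,4,\dots\}$,
\[
\sum_{M\le r<2M}\ \sum_{j\ge0}N'K_\nu(r,j)\,\Ebf\max_{N'\le N<2N'}\Delta_N(r,j)^2\le C\sqrt M .
\]
\end{lemma}

\begin{proof}
We abbreviate $\phi^{r,j}(4M-1,y)$ as $\phi^{r,j}(y)$.

\emph{Step 1: a bound on $\phi$.} We claim that
\begin{equation}\label{eq:phi}
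\phi^{r,j}(y)\le C\sqrt M\,m_\lambda^{r,j}\qquad(1\le r\le3M).
\end{equation}
Let $p_{t,a}=K_{\delta_a}(t,\cdot)$ be the negative binomial law. Take $a=(4M-1)/(4M-1+y)$, so that $y$ is a mode of $p_{4M,a}$. Then
\[
\phi^{r,j}(y)=a^r(1-a)^j\,\frac{p_{4M-r,a}(y-j)}{p_{4M,a}(y)} .
\]
The largest atom of a log-concave law on $\mathbb Z$ with variance $\sigma^2$ lies between two absolute multiples of $(1+\sigma^2)^{-1/2}$ \cite{BMM}. The two laws above are log-concave, and their variances differ by a factor at most $4$. The fraction is therefore at most $C$. By Stirling's formula,
\[
a^r(1-a)^j\le\frac{r^rj^j}{(r+j)^{r+j}}\le C\sqrt r\,\mathrm B(r,j+\tfrac12),
\]
which proves \eqref{eq:phi}.

\emph{Step 2: the variance.} Fix $M\le r<2M$ and $j\ge0$. Let $v_\mu(r,j)$ be the variance of the law proportional to $a^r(1-a)^j\mu(da)$. Put $t=4M-r\ge2M+1$ and
\[
p=K_\nu(r,j),\quad h=\sqrt MK_\lambda(r,j),\quad\theta=\theta_\nu(r,j),\quad b=\theta_\lambda(r,j)=\frac r{r+j+1/2}.
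\]
Define
\[
H_i=\binom{r+j-1}{j}\phi^{r,j}(Y_i),\qquad G_i=\frac{\phi^{r+1,j}(Y_i)}{\phi^{r,j}(Y_i)}=\frac{t-1}{t-1+Y_i-j},
\]
with $G_i=0$ when $Y_i<j$. Then
\[
\Delta_N=\frac{\sum_{i\le N}H_i(G_i-\theta)+h(b-\theta)}{\sum_{i\le N}H_i+h}.
\]
Since $t\ge3$, we have $\phi^{r,j}(Y_i)G_i^2\le2\phi^{r+2,j}(Y_i)$. Also $m_\lambda^{r+2,j}\le2b^2m_\lambda^{r,j}$. Applying \eqref{eq:phi} at $r$ and $r+2$ gives
\begin{equation}\label{eq:HG}
H_i\le Ch,\qquad H_iG_i^2\le Chb^2 .
\end{equation}

Realize $Y_1$ on a $\nu$-sequence with parameter $\omega_0$. Given $Y_1$, the letters before the $4M$-th $+$ are in uniformly random order. Hence $H_1$ is the conditional probability of the event $A$ that exactly $j$ letters $-$ precede the $r$-th $+$. In particular $\Ebf\phi^{r,j}(Y_1)=m_\nu^{r,j}$, and likewise for $r+1$. Thus $\Ebf H_1=p$ and $\Ebf[H_1(G_1-\theta)]=0$.

Given $A$ and $\omega_0$, the variable $Y_1-j$ has law $p_{t,\omega_0}$. So $\omega_0/G_1$ has conditional mean $1+(1-\omega_0)/(t-1)$ and conditional variance $t(1-\omega_0)/(t-1)^2$. On $A$,
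\[
H_1(G_1-\theta)^2\le2H_1G_1^2(1-\omega_0/G_1)^2+2H_1(\omega_0-\theta)^2 .
\]
With \eqref{eq:HG}, this yields
\begin{equation}\label{eq:sigma}
\sigma^2:=\Ebf[H_1^2(G_1-\theta)^2]=p\,\Ebf[H_1(G_1-\theta)^2\mid A]\le Cph\Big(\frac{b^2}M+v_\nu(r,j)\Big).
\end{equation}

\emph{Step 3: the ratio.} Let $u=N'p/h$. We claim that
\begin{equation}\label{eq:ratio}
\Ebf\max_{N'\le N<2N'}\Delta_N^2\le C\,\frac{N'\sigma^2+h^2(b-\theta)^2}{h^2(1+u)^2}.
\end{equation}
If $N'=1$, then $u\le C$, and it suffices to bound the denominator of $\Delta_1$ below by $h$.

Otherwise, split $\{1,\dots,N'\}$ into two halves. Let $\Sigma',\Sigma''$ be the sums of $H_i$ over these halves, and $D',D''$ the sums of $H_i(G_i-\theta)$. Let $D_N$ be the sum of $H_i(G_i-\theta)$ over $N'<i\le N$. Then
\[
\max_N|\Delta_N|\le\frac{|D'|}{h+\Sigma''}+\frac{|D''|+\max_N|D_N|+h|b-\theta|}{h+\Sigma'} .
\]
Each numerator is independent of its denominator. By \eqref{eq:mart} and \eqref{eq:HG}, $\Pbf(\Sigma'<uh/8)\le e^{-cu}$. Hence $\Ebf(h+\Sigma')^{-2}\le Ch^{-2}(1+u)^{-2}$, and similarly for $\Sigma''$. Doob's inequality gives \eqref{eq:ratio}.

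Now consider the measure $\nu^*=N'\nu+\sqrt M\lambda$. Its posterior at $(r,j)$ is the mixture of those of $\nu$ and $\lambda$ with weights $u/(1+u)$ and $1/(1+u)$. Therefore $v_{\nu^*}(r,j)\ge u(1+u)^{-2}(b-\theta)^2$. From \eqref{eq:sigma} and \eqref{eq:ratio} we get
\begin{equation}\label{eq:cell}
N'p\,\Ebf\max_N\Delta_N^2\le Ch\big(b^2/M+v_\nu(r,j)+v_{\nu^*}(r,j)\big).
\end{equation}

\emph{Step 4: summation.} We have
\[
h=\sqrt M\,\frac{\Gamma(r+j)\Gamma(j+1/2)}{\Gamma(r+j+1/2)\,j!}\le\frac C{\sqrt{j+1}} .
\]
The terms $hb^2/M$ thus sum to at most $C\sum_j(j+1)^{-1/2}M^2/(M+j)^2\le C\sqrt M$. For $\mu\in\{\nu,\nu^*\}$,
\begin{align*}
v_\mu(r,j)&=\theta_\mu(r,j)\,\big(\theta_\mu(r+1,j)-\theta_\mu(r,j)\big)\\
&=\big(1-\theta_\mu(r,j)\big)\big(\theta_\mu(r,j)-\theta_\mu(r,j+1)\big).
\end{align*}
By telescoping, the sum of $v_\mu$ over either index, the other being fixed, is at most $1$. Sum first over $r$ when $j\le M$, and first over $j$ when $j>M$. The terms $hv_\mu$ then contribute at most $C\sum_{j\le M}(j+1)^{-1/2}+CM\cdot M^{-1/2}\le C\sqrt M$.
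\end{proof}

\subsubsection*{Conclusion of the proof of Theorem~\ref{thm:bounded}}
Constants may now depend on $\delta$. The law $p_{r,1/2-\delta}$ is that of a sum of $r$ i.i.d.\ geometric variables with mean larger than $1+\delta$. Its mass on $[(1+\delta)r,\infty)$ is positive and tends to $1$ as $r\to\infty$. By stochastic monotonicity,
\[
\Pbf\big(R_{k+1}\ge(1+\delta)R_k\mid\cF_{k-1}\big)\ge c .
\]
By \eqref{eq:mart}, for each integer $y\ge1$, with probability at least $1-n^{-5}$,
\[
N_{\ge y}\le C(N_{\ge(1+\delta)y}+\ell).
\]
Let $\Omega$ be the event where this holds for all $y\le8n^2$, the conclusion of Lemma~\ref{lem:clip} holds, and that of Lemma~\ref{lem:counts} holds with $\eta=1$ for all $r/2\le r'\le r\le2n^2$. Then $\Pbf(\Omega^c)\le Cn^{-2}$, so $\Omega^c$ contributes at most $C$ to the regret. On $\Omega$, the sites with $R_k>n^2$ contribute at most $12\ell/n$.

Fix a dyadic $M\le n^2$, put $N=N_{\ge4M}$, and work on $\Omega$. Iterating the last display gives $N_{\ge y}+\ell\le C(N_{\ge2y}+\ell)$ for $y\le4n^2$. Hence, for some $\beta=\beta(\delta)$,
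\begin{equation}\label{eq:double}
N_{\ge M/2}\le C(N+\ell),\qquad n\le CM^\beta(N+\ell).
\end{equation}
For $M\le r<2M$, some integer $r'\in[r-M^{2/3}/2,r]$ satisfies $N_{r'}\le2M^{-2/3}N_{\ge M/2}$. Therefore
\begin{equation}\label{eq:Nr}
N_r\le C\big(M^{-2/3}N+M^{1/6}\ell\big).
\end{equation}
We bound the loss at the sites with $M\le R_k<2M$ in two cases.

Suppose that $N<\ell M^{5/6}$. By \eqref{eq:double}, $\ell\le C\log(2M)$ and there are at most $C\ell M^{5/6}$ such sites. Each has squared error at most $12\ell/M$. Their loss is thus at most $CM^{-1/6}\log^2(2M)$.

Suppose that $N\ge\ell M^{5/6}$, and let $N'$ be the power of two with $N'\le N<2N'$. By \eqref{eq:double}, $N'\in[cnM^{-\beta},n]$, which leaves at most $C\log(2M)$ deterministic values. By \eqref{eq:Nr}, $N_r\le CM^{-2/3}N'$.

The words $(W_k)$ can be generated from independent stacks of i.i.d.\ $\nu$-sequences, with one stack for each state $r<4M$ and one common stack for the states $r\ge4M$. At step $k$ one takes the next unused sequence from the stack of $R_k$. The common stack provides i.i.d.\ variables $Y_1,Y_2,\dots$. Stack $r$ provides i.i.d.\ variables $J_{r,1},J_{r,2},\dots$ of law $K_\nu(r,\cdot)$, independent of the $Y_i$. In the present case the loss is at most
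\[
\sum_{N'}\ \sum_{M\le r<2M}\ \sum_{1\le s\le CM^{-2/3}N'}\ \max_{N'\le i<2N'}\Delta_i(r,J_{r,s})^2 .
\]
All ranges of summation are deterministic. By Lemma~\ref{lem:ratio}, the expectation is at most $CM^{-1/6}\log(2M)$.

Both bounds are summable over dyadic $M$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

Write $\eps=\eps_\nu$ and $x_r=1\vee(r/\ell)$.

\begin{lemma}\label{lem:hazard}
With probability at least $1-Cn^{-2}$,
\begin{equation}\label{eq:hazard}
N_r\le C\eps^{-1}\big(x_r^{-2/3}N_{\ge r+1}+\ell x_r^{1/6}\big)\qquad\text{for all }r\le2n .
\end{equation}
\end{lemma}

\begin{proof}
By invariance, $\Pbf(R_k=r)\le\pi(r)$. So with probability at least $1-2n^{-2}$, $N_r=0$ for every $r\le2n$ with $\pi(r)<n^{-4}$.

Suppose that $\pi(r)\ge n^{-4}$, and let $A=\lceil x_r^{2/3}\rceil$. If $r\le\ell$, then $A=1$ and $\pi(r+1)\ge\eps\pi(r)$. If $r>\ell$, log-convexity gives
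\[
\pi(y+1)/\pi(y)\ge\pi(r)^{1/(r-1)}\ge e^{-8/x_r}\qquad(y\ge r),
\]
so that $\pi(r+A)\ge e^{-16}\pi(r)$. Apply Lemma~\ref{lem:counts} to $r'=r+1,\dots,r+A$, with $\eta=e^{-16}\eps$ and $g\le3x_r^{1/6}$, and average over $r'$.
\end{proof}

Fix a scale $M=u\ell\le2n$, and put $d=\sqrt{M\ell}=\ell\sqrt u$. At this scale the model has effective dimension of order $d$. Chebyshev expansions were used for a similar purpose in \cite{VKVK}.

\begin{lemma}\label{lem:moments}
There is an integer $D\le Cd$ such that, if two laws $\mu,\mu'$ on $[0,1]$ have the same first $D$ moments, then
\[
\sum_{r+j=t}|P_\mu(r,j)-P_{\mu'}(r,j)|\le n^{-20}\qquad(1\le t\le M+1).
\]
\end{lemma}

\begin{proof}
The sum equals $\int Q\,d(\mu-\mu')$, where $Q(a)=\sum_r\pm\binom tr a^r(1-a)^{t-r}$ for suitable signs. The function $Q(\sin^2(z/2))$ is a cosine polynomial of degree at most $t$. For complex $z$, its modulus is at most
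\[
\big(|\sin(z/2)|^2+|\cos(z/2)|^2\big)^t=\cosh^t(\Im z)\le e^{t(\Im z)^2/2}.
\]
Shifting the contour, the coefficient of $\cos kz$ is at most $2e^{-k^2/(2t)}$ in modulus. Since $\cos kz$ is a polynomial of degree $k$ in $\sin^2(z/2)$, the integral is at most $4te^{-D^2/(2t)}$.
\end{proof}

We next relate the error to Hellinger distances. Stop a $\mu$-sequence at its $s$-th $+$ or its $(M+1)$-th letter, whichever comes first. Let $H_s^2(\mu,\mu')$ be the squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ between the laws of the resulting word under $\mu$ and $\mu'$. Thus $H_0=0$, and $H_s$ is non-decreasing in $s$ and constant for $s\ge M+1$. Define
\begin{equation}\label{eq:LG}
\Lambda_\mu(r,j)=\frac{m_\mu^{r,j}}{m_\nu^{r,j}},\qquad
\Gamma_\mu(r,j)=\frac{m_\mu^{r+1,j}-\theta_\nu(r,j)m_\mu^{r,j}}{m_\nu^{r,j}} .
\end{equation}
Both are linear in $\mu$. We have $\Gamma_\mu=\Lambda_\mu\Delta_\mu$, where $\Delta_\mu=\theta_\mu-\theta_\nu$, with $\Delta_\mu=0$ when $\Lambda_\mu=0$. For $1\le r\le M$,
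\begin{align}
\sum_{j\le M-r}K_\nu(r,j)\Big(\sqrt{\Lambda_\mu(r,j)}-1\Big)^2&\le H_r^2(\mu,\nu),\label{eq:H1}\\
\sum_{j\le M-r}P_\nu(r,j)\sqrt{\Lambda_\mu(r,j)}\,\Delta_\mu(r,j)^2&\le H_{r+1}^2(\mu,\nu)-H_r^2(\mu,\nu).\label{eq:H2}
\end{align}
The left side of \eqref{eq:H1} is a part of the sum defining $H_r^2$. For \eqref{eq:H2}, replace a word with counts $(r,j)$ by its two one-letter extensions. The squared Hellinger distance increases by $(m_\mu^{r,j}m_\nu^{r,j})^{1/2}$ times the squared Hellinger distance between the Bernoulli laws with parameters $\theta_\mu(r,j)$ and $\theta_\nu(r,j)$. The latter is at least $\Delta_\mu(r,j)^2$. Passing from $H_r$ to $H_{r+1}$ extends in this way every word of length at most $M$ with exactly $r$ letters $+$.

The error is controlled by the function
\[
F_\mu=\tfrac12\big[1\wedge(\Lambda_\mu-1)^2\big]+\tfrac12\big[1\wedge u\Gamma_\mu^2\big]\in[0,1].
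\]
Distinguishing whether $\Lambda_\mu\ge1/2$ for the first inequality, and whether $\Lambda_\mu\le2$ for the second, we get
\begin{equation}\label{eq:F}
1\wedge u\Delta_\mu^2\le8F_\mu\le C\Big(\big(\sqrt{\Lambda_\mu}-1\big)^2+u\sqrt{\Lambda_\mu}\,\Delta_\mu^2\Big).
\end{equation}
Since $\Lambda_\mu-1$ and $\Gamma_\mu$ are affine in $\mu$, we also have
\begin{equation}\label{eq:Fmid}
F_{\mu_0}\le8F_{(\mu_0+\mu)/2}+2F_\mu .
\end{equation}

\subsubsection*{Conclusion of the proof of Theorem~\ref{thm:log}}

\emph{Step 1: rounding the counts.} For $s\le M+1$, let $w_s$ be the largest element of $\{0,1,2,4,\dots\}$ not exceeding $N_{\ge s}$, and let $w_{M+2}=0$. The \emph{profile} $w$ is non-increasing, with values in a fixed set of size at most $4\ell$. The number of possible profiles is therefore at most $\binom{M+1+4\ell}{4\ell}\le e^{Cd}$.

For a deterministic profile $w$, set
\[
\cH_w=\sum_{s=1}^{M+1}w_s(H_s^2-H_{s-1}^2)=\sum_{s=1}^{M+1}(w_s-w_{s+1})H_s^2 .
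\]
Then $\cH_w$ is continuous and convex in each argument, and $\sqrt{\cH_w}$ is a pseudo-metric.

Let $E_w$ be the event that the profile is $w$, that \eqref{eq:hazard} holds, and that
\begin{equation}\label{eq:typ}
P_\nu(R_k^M,L_k^M)\ge n^{-5}\quad\text{for all }k\le n .
\end{equation}
Given $R_k$, the pair $(R_k^M,L_k^M)$ takes at most $M+2$ values $(r,j)$, each with probability at most $P_\nu(r,j)$. So \eqref{eq:typ} fails with probability at most $4n^{-3}$. On $E_w$,
\begin{equation}\label{eq:round}
\cH_w\le\sum_{k\le n}H_{R_k}^2\le2\cH_w .
\end{equation}

Call $r\le M$ \emph{regular} if $w_{r+1}\ge\ell u^{5/6}$. Apply \eqref{eq:hazard} to the smallest irregular value, if there is one. It shows that, on $E_w$,
\begin{equation}\label{eq:irreg}
\#\{k\le n:R_k\le M\text{ is irregular}\}\le C\eps^{-1}\ell u^{5/6}.
\end{equation}
For $(r,j)\in\cC_M$ we have $r/(r+j)\le2x_r/u$ and $x_r\le u$. If $r$ is also regular, \eqref{eq:hazard} gives, on $E_w$,
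\begin{equation}\label{eq:last}
N_rK_\nu(r,j)\le C\eps^{-1}u^{-2/3}\,w_{r+1}P_\nu(r,j).
\end{equation}
This is the comparison between last visits and all visits mentioned in the introduction.

\emph{Step 2: exponential bounds for a fixed law.} Define
\[
\cL(\mu)=\sum_{k\le n}\log\frac{1+\Lambda_\mu(R_k^M,L_k^M)}2,\qquad
\Sigma_w(\mu)=\sum_{\substack{k\le n:\ R_k\text{ regular}\\ (R_k,L_k)\in\cC_M}}F_\mu(R_k,L_k).
\]
The function $\cL$ is concave and $\cL(\nu)=0$. Moreover $\cL(\widehat\nu_M)\ge0$, because $(1+x)/2\ge\sqrt x$.

Let $B_w=\{\mu:\cH_w(\mu,\nu)\le\varrho\}$, where $\varrho$ is chosen below. Put
\[
U_1=\tfrac12\cL+\tfrac1{32}\cH_w(\cdot,\nu),\qquad U_2=-\cL-2\varrho,\qquad U_3=\Sigma_w-C_1\eps^{-1}u^{1/3}\varrho .
\]
We claim that, for a large absolute constant $C_1$,
\begin{equation}\label{eq:U}
\Ebf\big[e^{U_i(\mu)}\mathbf 1_{E_w}\big]\le1\qquad(\mu\in B_w,\ i=1,2,3).
\end{equation}
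The variable $\Lambda=\Lambda_\mu(R_k^M,L_k^M)$ has mean $1$ given $\cF_{k-1}$. For $x\ge0$,
\[
|\sqrt x-1|\le4\Big|\sqrt{\tfrac{1+x}2}-1\Big|,\qquad \frac2{1+x}\le1-\frac{x-1}2+(\sqrt x-1)^2 .
\]
So the conditional means of $\sqrt{(1+\Lambda)/2}$ and $2/(1+\Lambda)$ are at most $1-H_{R_k}^2(\mu,\nu)/32$ and $1+H_{R_k}^2(\mu,\nu)$ respectively. With \eqref{eq:round}, this proves \eqref{eq:U} for $i=1,2$.

By \eqref{eq:F}, \eqref{eq:H1}, \eqref{eq:last} and \eqref{eq:H2}, the compensator of $\Sigma_w(\mu)$ is bounded on $E_w$ by
\[
C\sum_{r\le M}N_rH_r^2+C\eps^{-1}u^{1/3}\sum_{r\le M}w_{r+1}(H_{r+1}^2-H_r^2)\le C\eps^{-1}u^{1/3}\varrho,
\]
all distances being taken between $\mu$ and $\nu$. The case $i=3$ follows from \eqref{eq:mart}.

\emph{Step 3: the volume argument.} Suppose that $\mu$ and $\mu'$ have the same first $D$ moments. Lemma~\ref{lem:moments} gives $H_s^2(\mu,\mu')\le(M+1)n^{-20}$. With \eqref{eq:typ}, it also shows that the values of $\Lambda$ and $\Gamma$ entering $\cL$ and $\Sigma_w$ change by at most $2n^{-15}$ from $\mu$ to $\mu'$. Hence $|U_i(\mu)-U_i(\mu')|\le1$ on $E_w$.

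Let $T\mu\in\mathbb R^D$ be the vector of the first $D$ moments. The set $T(B_w)$ is compact and convex. Let $\Pi$ be the uniform law on it, within its affine hull. A continuous map on a compact metric space has a Borel section, so we may choose $\mu_z\in B_w$ measurably with $T\mu_z=z$.

Integrate \eqref{eq:U} against $\Pi$, then use Markov's inequality and a union bound over $w$ and $i$. Outside an event of probability $n^{-3}$, whenever $E_w$ occurs,
\[
\int e^{U_i(\mu_z)}\Pi(dz)\le e^{Cd}\qquad(i=1,2,3).
\]
Assume from now on that $E_w$ and these bounds hold. Let $\mu_0\in B_w$ and $t\in[1/256,1]$. The map $z\mapsto z'=(1-t)T\mu_0+tz$ sends $\Pi$ to a measure bounded by $t^{-D}\Pi$. The laws $(1-t)\mu_0+t\mu_z$ and $\mu_{z'}$ have the same first $D$ moments. By Jensen's inequality,
\begin{equation}\label{eq:vol}
\int U_i\big((1-t)\mu_0+t\mu_z\big)\Pi(dz)\le1+D\log(1/t)+Cd\le C_2d .
\end{equation}
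This holds simultaneously for all $\mu_0\in B_w$. The constant $C_2$ is absolute and does not depend on $\varrho$. We take $\varrho=512C_2d$.

\emph{Step 4: $\widehat\nu_M$ belongs to $B_w$.} Otherwise some $\mu_0$ on the segment $[\nu,\widehat\nu_M]$ satisfies $\cH_w(\mu_0,\nu)=\varrho$, and $\cL(\mu_0)\ge0$ by concavity. Let $t=1/256$ and $\mu'_z=(1-t)\mu_0+t\mu_z$. Then
\[
\cL(\mu'_z)\ge t\cL(\mu_z),\qquad \cH_w(\mu'_z,\mu_0)\le t\cH_w(\mu_z,\mu_0)\le4t\varrho .
\]
The second bound gives $\cH_w(\mu'_z,\nu)\ge\varrho/4$. Inequality \eqref{eq:vol} for $U_2$, with $t$ replaced by $1$, gives $\int\cL(\mu_z)\Pi(dz)\ge-2\varrho-C_2d$. Inequality \eqref{eq:vol} for $U_1$ then yields the contradiction
\[
C_2d\ge\frac\varrho{128}-\frac{2\varrho+C_2d}{512}=\Big(2-\frac1{512}\Big)C_2d .
\]

\emph{Step 5: the loss.} We may now take $\mu_0=\widehat\nu_M$ and $\mu=\mu_z$ in \eqref{eq:Fmid}. Integrate against $\Pi$, and use \eqref{eq:vol} for $U_3$ with $t=1/2$ and $t=1$. This gives
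\[
\Sigma_w(\widehat\nu_M)\le C\eps^{-1}u^{1/3}d=C\eps^{-1}\ell u^{5/6}.
\]
On the event of Lemma~\ref{lem:clip}, a site with $(R_k,L_k)\in\cC_M$ has squared error at most $(24/u)\big(1\wedge u\Delta_{\widehat\nu_M}(R_k,L_k)^2\big)$. By \eqref{eq:F} and \eqref{eq:irreg}, these sites contribute at most $C\eps^{-1}\ell u^{-1/6}$ in total.

This bound is summable over $u=1,2,4,\dots$. The sites not covered by a scale $M\le2n$ have $S_k>n$ and contribute at most $12\ell$. There are at most $2n$ scales, so the exceptional events have total probability at most $Cn^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $\cU$ is open. Constants may depend on the base law $\nu$ and the fixed smooth functions chosen below.

\subsubsection*{Proof of (i)}
The set $\cU$ contains a law $\nu$ with a smooth compactly supported density and $\Ebf^\nu\log\rho_0<0$. To obtain one, approximate $\nu_0$ and move a small mass close enough to $1$. The variables $s_k$ of Lemma~\ref{lem:pi} then converge in law to a positive limit, so $(R_k)$ is positive recurrent. With $\Pbf^\nu$-probability tending to $1$, the walk does not reach $-n$ and at least $cn$ sites have $(R_k,L_k)=(1,0)$.

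Take a smooth $h$, bounded in modulus by the density of $\nu$, with $\int h=\int ah=0$ and $\int a^2h\ne0$. Let $\nu'=\nu+\gamma n^{-1/2}h\,da$. For large $n$, $\nu'\in\cU\cap\cM$ and
\[
|\theta_{\nu'}(1,0)-\theta_\nu(1,0)|\ge c\gamma n^{-1/2}.
\]
Since $\chi^2(\nu',\nu)\le\gamma^2/n$, for a small fixed $\gamma$ the two environments can be coupled to agree on $(-n,n)$ with probability at least $3/4$. With probability at least $1/2$, the two observations then coincide and contain $cn$ sites of type $(1,0)$. On this event the two losses of any estimator add up to at least $c\gamma^2$. \qed

\subsubsection*{Proof of (ii)}
As in \cite{PW}, we perturb the prior and linearize the Bayes rule. The main point is that, without traps, the information in the trajectory is dominated by the quadratic form that measures regret.

Choose $\nu\in\cU$ with a smooth density supported in an interval $[a_0,a_1]\subset(1/2,1)$. Let $\bar\rho=(1-a_0)/a_0<1$. Let $0\le\chi\le1$ be a smooth function, equal to $1$ on some interval, and supported where the density is bounded below. Consider the $D$-dimensional space
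\[
V=\Big\{h=\chi p:\ p\text{ polynomial},\ \deg p\le D,\ \int h=0\Big\}.
\]
Let $|h|$ be the sum of the moduli of the coefficients of $p$. For small $|h|$, the law $\nu_h=\nu+h\,da$ is in $\cU\cap\cM$.

With the notation \eqref{eq:LG}, put $f_h=\Lambda_{\nu_h}-1$ and $\Gamma_h=\Gamma_{\nu_h}$. These are linear in $h$ and bounded by $C|h|$. Let $q(r,j)=\pi(r)K_\nu(r,j)$ and
\[
Q(h)=\sum_{r\ge1,\,j\ge0}q(r,j)\Gamma_h(r,j)^2,\qquad J_r(h)=\sum_{j\ge0}K_\nu(r,j)f_h(r,j)^2 .
\]
Thus $J_r(h)$ is the $\chi^2$-divergence for a sequence stopped at its $r$-th $+$. We set $J_0=0$.

\emph{Step 1: information is dominated by $Q$.} We claim that
\begin{equation}\label{eq:info}
\sum_{r\ge1}\pi(r)J_r(h)\le CQ(h).
\end{equation}
If a law on $\mathbb Z_+$ satisfies $p_{i+1}\le p_i/2$, then for every function $g$,
\begin{equation}\label{eq:hardy}
\sum_ip_i\big(g(i)-g(0)\big)^2\le6\sum_ip_i\big(g(i+1)-g(i)\big)^2 .
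\end{equation}
Indeed, the Cauchy--Schwarz inequality gives
\[
\big(g(i)-g(0)\big)^2\le2\sum_{l<i}(3/2)^{i-l}\big(g(l+1)-g(l)\big)^2,
\]
and $\sum_{i>l}(3/2)^{i-l}p_i\le3p_l$.

In a $\nu$-sequence, let $L^{(r)}$ be the number of letters $-$ before the $r$-th $+$, with $L^{(0)}=0$. Then $f_h(r,L^{(r)})$ is a likelihood ratio minus one, hence a martingale, with second moment $J_r(h)$. Given the sequence up to its $(r-1)$-th $+$, with $L^{(r-1)}=j$, the law of $L^{(r)}-j$ is $p_i=m_\nu^{r,j+i}/m_\nu^{r-1,j}$. It satisfies $p_{i+1}\le p_i/2$. A direct computation gives
\[
f_h(r,j+1)-f_h(r,j)=-\frac{\Gamma_h(r,j)}{1-\theta_\nu(r,j)},
\]
and $\theta_\nu\le a_1$. Bounding the conditional variance by \eqref{eq:hardy}, we obtain
\[
J_r(h)-J_{r-1}(h)\le C\sum_jK_\nu(r,j)\Gamma_h(r,j)^2 .
\]
Multiply by $\sum_{s\ge r}\pi(s)$, which is at most $\pi(r)/(1-\bar\rho)$ by Lemma~\ref{lem:pi}, and sum over $r$. This proves \eqref{eq:info}.

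\emph{Step 2: the hypotheses.} Expand $p$ in the Legendre polynomials of an interval where $\chi=1$. Their coefficients grow at most exponentially with the degree, so $\int hp=\int\chi p^2\ge e^{-CD}|h|^2$.

For $i\le D$, the number $\int a^ih$ is the change in the probability that the first $i$ letters are $+$. Hence $|\int a^ih|\le J_D(h)^{1/2}$ and $\int hp\le|h|J_D(h)^{1/2}$. Since $\pi(D)\ge\eps_\nu^D$, \eqref{eq:info} yields
\[
Q(h)\ge e^{-CD}|h|^2 .
\]

The marginals of $q$ are $\pi(r)\le\bar\rho^{\,r-1}$ and $\pi(j+1)\le\bar\rho^{\,j}$. Let $\cC$ be the set of pairs with $r\ge1$ and $r+j\le C'D$, and let $\|\cdot\|_\cC$ be the norm of $L^2(\cC,q)$. For a large constant $C'$, the preceding bounds give
\[
\|\Gamma_h\|_\cC^2\ge Q(h)/2\qquad(h\in V).
\]
On $\cC$ we have $q(r,j)\ge(\eps_\nu a_0)^r(1-a_1)^j\ge e^{-CD}$.

Take $D=\lfloor c\log n\rfloor$, with $c$ so small that $|h|^2\le n^{1/20}Q(h)$ on $V$ and $q\ge n^{-1/20}$ on $\cC$. Fix $\gamma\in(0,1)$. By a volume comparison, there is a set $V_0\subset V$ of $2^D$ points such that, for distinct $h,h'\in V_0$,
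\[
Q(h)\le\gamma D/n,\qquad Q(h-h')\ge\gamma D/(4n).
\]
For large $n$, $|h|\le n^{-9/20}$ on $V_0$. Since $\theta_{\nu_h}-\theta_\nu=\Gamma_h/(1+f_h)$, it follows that
\begin{equation}\label{eq:sep}
\|\theta_{\nu_h}-\theta_{\nu_{h'}}\|_\cC\ge\big(8^{-1/2}-Cn^{-9/20}\big)\sqrt{\gamma D/n}\ge\tfrac13\sqrt{\gamma D/n}.
\end{equation}

\emph{Step 3: the law of the trajectory.} Cut $(W_k)_{k\ge1}$ into its i.i.d.\ excursions from the state $R=1$, and let $\tau$ be the length of the first one. Under $\nu_h$, the chain is dominated by the chain of the constant environment $a_0$. The latter satisfies $\Ebf[R_{k+1}\mid R_k]=1+\bar\rho R_k$, so its return time to $1$ has an exponential moment. Hence $\Ebf^{\nu_h}\tau^2\le C$ uniformly in $h$.

The invariant measure $\pi_h$ under $\nu_h$ is the mean occupation measure of an excursion. Couple the sequences under $\nu$ and $\nu_h$ so that they differ at each site with probability at most $C|h|$. The first excursions then differ with probability at most $C|h|\,\Ebf^\nu\tau$. By the Cauchy--Schwarz inequality,
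\begin{equation}\label{eq:stab}
\sum_r|\pi_h(r)-\pi(r)|\le C|h|^{1/2}.
\end{equation}

For $k>n$, induction shows that the walk makes at most $R_k-1$ right steps from the negative site $n-k$ before $T_n$. The word actually read there is a prefix of $W_k$, and it is empty from the first $k>n$ with $R_k=1$ onwards. So the whole observation is a function of the first $n$ excursions. By the chain rule, \eqref{eq:info} and \eqref{eq:stab}, the Kullback divergence of its law under $\nu_h$, $h\in V_0$, from its law under $\nu$ is at most
\begin{equation}\label{eq:KL}
n\sum_r\pi_h(r)J_r(h)\le CnQ(h)+Cn|h|^{5/2}\le C\gamma D+o(1).
\end{equation}

Let $N(r,j)=\#\{k\le n:(R_k,L_k)=(r,j)\}$. For small $c$, the first $\lfloor cn\rfloor$ excursions end before index $n$ with probability tending to $1$. For $(r,j)\in\cC$, the number of occurrences of $(r,j)$ in one excursion has variance at most $C$. By \eqref{eq:stab}, its mean is at least $q(r,j)-C|h|^{1/2}\ge q(r,j)/2$. Chebyshev's inequality and a union bound over the $O(\log^2n)$ pairs show that
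\begin{equation}\label{eq:many}
N(r,j)\ge cn\,q(r,j)\quad\text{for all }(r,j)\in\cC,
\end{equation}
with $\Pbf^{\nu_h}$-probability tending to $1$, uniformly in $h\in V_0$.

\emph{Step 4: Fano's inequality.} Given an estimator $\widehat\theta$, let $\bar\theta(r,j)$ be the average of the $\widehat\theta_k$ over the sites of type $(r,j)$, or $0$ if there are none. Under $\nu_h$, on the event \eqref{eq:many},
\[
\|\widehat\theta-\theta^\star\|^2\ge\sum_{(r,j)\in\cC}N(r,j)\big(\bar\theta(r,j)-\theta_{\nu_h}(r,j)\big)^2\ge cn\|\bar\theta-\theta_{\nu_h}\|_\cC^2 .
\]
Choose $\gamma$ small. By \eqref{eq:KL}, \eqref{eq:sep} and Fano's inequality, for large $n$ there is an $h\in V_0$ such that
\[
\Pbf^{\nu_h}\Big(\|\bar\theta-\theta_{\nu_h}\|_\cC\ge\tfrac16\sqrt{\gamma D/n}\Big)\ge\tfrac12 .
\]
With probability at least $1/4$, \eqref{eq:many} holds as well. Therefore $\Reg_n(\widehat\theta,\nu_h)\ge c\gamma D$, which is of order $\log n$. \qed

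\end{document}
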